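# How Many Landmarks Does the Nyström Method Need for an Indefinite Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method reconstructs a kernel matrix from a few of its columns, called landmarks. For positive semidefinite (PSD) kernels, $O(k/\varepsilon)$ landmarks bring the nuclear-norm error within a factor $1+\varepsilon$ of the best rank-$k$ error. Many similarity matrices used in learning are indefinite, and for these the known guarantees of this kind require changing the method. In this work, we determine how many landmarks the unmodified method needs. We prove that $k^{(1/\varepsilon)^{O(1)}}$ landmarks give a $(1+\varepsilon)$-approximation of every symmetric matrix, whatever its size and spectrum, and that they can be found in randomized polynomial time. We also prove that $k^{(1/\varepsilon)^{\Omega(1)}}$ landmarks are necessary, so no bound polynomial in $k$ and $1/\varepsilon$ is possible. More generally, the optimal factor with $s$ landmarks is $\Theta(1+\log k/\log(s/k))$ once $s/k$ exceeds a constant. Our approach builds on the spectral symmetrization developed for sampling nonsymmetric determinantal point processes.

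**Table 1.** Guarantees for a $(1+\varepsilon)$-approximation at target rank $k$. Errors are in the nuclear norm unless noted.

| Result | Kernel | Core matrix | Columns |
|---|---|---|---|
| Guruswami & Sinop (2012) | PSD | unmodified | $O(k/\varepsilon)$ |
| Wang et al. (2016), Frobenius norm | symmetric | refitted to the whole kernel | $O(k/\varepsilon)$ |
| Nakatsukasa & Park (2023) | symmetric, fast spectral decay | projected | $O(k)$ Gaussian sketches, with $\varepsilon$ set by the decay |
| **This work**, upper bound | symmetric | unmodified | $k^{(1/\varepsilon)^{O(1)}}$ |
| **This work**, lower bound | symmetric | unmodified | $k^{(1/\varepsilon)^{\Omega(1)}}$ |

## 1. Introduction

Given a kernel matrix $K$ on $n$ items and a set $S$ of landmarks, the Nyström method (Williams & Seeger, 2001) approximates $K$ by $K_{:,S}K_S^{\dagger}K_{S,:}$. Its theory is well developed for PSD kernels. However, it is also applied to indefinite kernels, for example in spectral partitioning (Belongie et al., 2002), learning in Kreĭn spaces (Oglic & Gärtner, 2019) and text similarity (Ray et al., 2022). There, positive and negative eigenvalues can cancel inside the core matrix $K_S$, and inverting the core amplifies the error.

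Nakatsukasa & Park (2023) pointed out that the $(1+\varepsilon)$ nuclear-norm guarantee of the PSD theory had no counterpart for general symmetric matrices. They obtained one for a modified core under a decay assumption. This leaves a basic question. Can a good choice of landmarks alone deliver a $(1+\varepsilon)$-approximation, with a number of landmarks that does not depend on $n$? If so, how many are needed?

### 1.1 Contributions

We answer both questions. Let $\Gamma(k,s)$ be the worst-case ratio between the error of the best set of at most $s$ landmarks and the best rank-$k$ error, and put
$$\chi=\frac{\ln k}{\ln(s/k)}.$$
For large $k$ and $C_0k\le s\le\exp(k^{1/3})$, we prove that
$$1+c\min\{\chi,\chi^{\beta}\}\ \le\ \Gamma(k,s)\ \le\ 1+C\max\{\chi,\chi^{\alpha}\},$$
where $c,C,C_0,\alpha,\beta$ are positive absolute constants. The upper bound holds for all $k\ge2$ and $s\ge C_0k$.

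Thus $k^{1.01}$ landmarks give a constant factor for large $k$, while the factor $1+\varepsilon$ takes $k^{(1/\varepsilon)^{\Theta(1)}}$ landmarks. To our knowledge, even a constant factor was not previously known for any number of landmarks independent of $n$. The results extend to cross approximation of arbitrary rectangular matrices.

Our starting point is the sampler of Han et al. (2022b) for nonsymmetric determinantal point processes (NDPPs). They replace the skew-symmetric part of a kernel by its absolute value, and show that the resulting PSD kernel dominates every principal minor. If $K$ is indefinite, then $iK$ is a complex analogue of a skew-symmetric NDPP kernel, and conditioning on $S$ produces exactly the Nyström residual. We use a fractional power of the symmetrized kernel to weight the landmarks, and the domination inequality to control the resulting distribution.

### 1.2 Related Work

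For PSD kernels, determinantal sampling gives the factor $k+1$ with $k$ landmarks (Deshpande et al., 2006; Belabbas & Wolfe, 2009). With $s$ landmarks it gives $(s+1)/(s+1-k)$ (Guruswami & Sinop, 2012). These proofs use that the residual is PSD, so that its nuclear norm is its trace.

For indefinite kernels, Wang et al. (2016) refit the core, Ray et al. (2022) shift it, and Nakatsukasa & Park (2023) truncate it. The near-singularity of $K_S$ also motivates the recent work of Chen et al. (2026). Zamarashkin & Osinsky (2018) used squared-determinant weights on general $k\times k$ submatrices to obtain a cross approximation with Frobenius-norm factor $k+1$. We use such weights on principal submatrices of all sizes.

The domination inequality first appeared in Han et al. (2022a), and Han et al. (2022b) extended it to arbitrary feature matrices. Our analysis also uses interpolation of analytic families (Stein, 1956) and averaging over a spectral shift, in the spirit of Wegner (1981).

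## 2. Background

**Notation.** We write $M_{P,J}$ for the submatrix with rows $P$ and columns $J$, and $M_S=M_{S,S}$. The empty matrix is invertible with determinant $1$. The singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. We set $\|M\|_*=\sum_j\sigma_j(M)$, $\tau_k(M)=\sum_{j>k}\sigma_j(M)$ and $|M|=(M^*M)^{1/2}$. For a vector $v$, we write $v^S=\prod_{a\in S}v_a$. The letter $i$ is the imaginary unit. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 Nyström Residuals

We allow complex Hermitian kernels. The residual of a landmark set $S$ is
$$R_S(K)=K-K_{:,S}K_S^{\dagger}K_{S,:}. \tag{1}$$
If $K_S$ is invertible, then $R_S(K)$ vanishes on the rows and columns in $S$ and equals the Schur complement elsewhere. We define
$$\Gamma(k,s)=\sup_K\ \min_{|S|\le s}\frac{\|R_S(K)\|_*}{\tau_k(K)},$$
where the supremum is over Hermitian matrices of all sizes with $\tau_k(K)>0$.

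A Hermitian matrix has an invertible principal submatrix whose order is its rank, and the corresponding residual is zero. We may therefore assume $\tau_k(K)>0$. We also discard the zero rows and columns of $K$.

### 2.2 Spectral Symmetrization

Han et al. (2022b, Theorem 1) prove that $\det([XWX^\top]_S)\le\det([X\widehat WX^\top]_S)$ for an NDPP kernel $XWX^\top$. Here $\widehat W$ is obtained by replacing the skew-symmetric part of $W$ by its absolute value. We need the following elementary version for complex spectra.

**Lemma 1.** *If $M$ is normal, then $|\det M_J|\le\det(|M|_J)\le\prod_{a\in J}|M|_{aa}$ for every $J$.*

*Proof.* Write $M=|M|^{1/2}U|M|^{1/2}$ with $U$ unitary, and let $X=(|M|^{1/2})_{J,:}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $|\det(XUX^*)|\le\det(XX^*)$. The second inequality is Hadamard's. ∎

## 3. Squared Determinantal Sampling of Landmarks

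Our sampler works at a scale $r\ge k$, which controls the number of landmarks. Put
$$A=\frac{r}{\tau_k(K)}K,\qquad B=A(I+iA)^{-1}.$$
The matrix $B$ is normal, with singular values at most $\min\{1,\sigma_j(A)\}$. Up to a factor $i$, it is the marginal kernel formally associated with $iA$.

**Definition 2.** *The scores of item $a$ are $\ell_a=(|B|^{4/3})_{aa}>0$ and $\nu_a=\operatorname{Re}B_{aa}$. The item is* noisy *if $|\nu_a|>20\ell_a$, and* quiet *otherwise. For $x\in[-\frac1{20},\frac1{20}]$, let $p_a=|\nu_a|/10+x\nu_a$, and define the weight*
$$v_a=\frac{p_a}{(1-p_a)\nu_a^2}\quad\text{if $a$ is noisy},\qquad v_a=\frac1{\ell_a}\quad\text{if $a$ is quiet}.$$

For a noisy item, $\nu_a$ comes mostly from very small eigenvalues, which act like observation noise. The parameter $x$ changes the balance between positive and negative noise among the landmarks. Choosing it at random makes a nearly singular core unlikely.

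**Algorithm 1** Landmark Selection for Indefinite Kernels

1. **Input:** Hermitian $K$, target rank $k$, budget $s$
2. **for** $r=k,\dots,s$ **do**
3.   Compute $A$ and the scores $\ell,\nu$ at scale $r$
4.   Draw $x$ uniformly from $[-\frac1{20},\frac1{20}]$ and compute $v$
5.   Sample $S_r\subseteq[n]$ with probability $\propto v^{S_r}\det(A_{S_r})^2$
6. **Return** the set of smallest error among $\emptyset$ and the sets $S_r$ with $|S_r|\le s$

**Theorem 3.** *There are absolute constants $C_0,C,\alpha>0$ with the following property. Given a Hermitian $K$, $k\ge2$ and $s\ge C_0k$, with probability at least $3/4$ Algorithm 1 returns a set $S$ such that $|S|\le s$, $K_S$ is invertible, and*
$$\|R_S(K)\|_*\le\big(1+C\max\{\chi,\chi^\alpha\}\big)\,\tau_k(K).$$

The proof is in Appendix A.3. Line 5 can be implemented with a recent counting algorithm of Chen & Liu (2026). Only the next statement depends on their work.

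**Proposition 4.** *Suppose the real and imaginary parts of the entries of $K$ are $L$-bit integers. In exact real arithmetic, with eigendecompositions and real powers as primitives, a set as in Theorem 3 can be found with probability at least $1/2$ in time $\mathrm{poly}(n,L)$.*

The proof is in Appendix A.4.

## 4. Error Analysis

Fix a scale. Let $D=\operatorname{diag}(\delta_a)$, where $\delta_a=\nu_a$ for noisy items and $\delta_a=0$ for quiet items. Our central estimate concerns the residual with this noise subtracted.

**Proposition 5.** *Let $d\ge\max\{2,\sum_a\ell_a\}$. Draw $x$ and $S$ as in lines 4–5, and let $t_1\ge t_2\ge\cdots$ be the singular values of $[R_S(A)-D]_{[n]\setminus S}$. Then $\mathbb E|S|\le C(d+\sum_a|\nu_a|)$, and*
$$\mathbb E\sum_j\ln(1+u^2t_j^2)\le Cud\qquad\text{for all }u\in(0,1]. \tag{2}$$

*Proof Sketch.* We extend a suitably normalized log-partition function to a subharmonic function $U$ of a complex parameter $x$. For fixed $x$, the left side of (2) is at most $ud+U(x+iu)-U(x)$. We show that $U\le Cd$ by interpolating between Lemma 1 and a bound on sums of principal minors. We also show that $U(i)\ge-Cd$. A subharmonic function with these two properties changes by $O(ud)$ on average under a shift by $iu$. The full proof is in Appendix A.1.

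The point of (2) is that it depends on $d$, which can be much smaller than $|S|$. To exploit this, normalize $\tau_k(K)=1$, write $\sigma_j=\sigma_j(K)$, and define
$$\rho(r)=\frac kr+\sum_{j>k}\sigma_j\,\varphi(r\sigma_j),\qquad\varphi(t)=\min\{t^{1/3},t^{-1}\}.$$
The sum measures the part of the spectral tail that has magnitude near $1/r$.

**Proposition 6.** *Let $\tau_k(K)=1$ and $r\ge k\ge2$. With probability at least $3/4$, the set sampled at scale $r$ satisfies $|S|\le C_1r$, for an absolute constant $C_1\geq 1$, and*
$$\|R_S(K)\|_*\le\sum_{j>k:\ r\sigma_j\le1}\sigma_j+C\big(\rho(r)\ln r+\sqrt{\rho(r)}\big). \tag{3}$$

The proof is in Appendix A.2. The tail has total mass one, so $\rho$ cannot be large at every scale. Theorem 3 follows by choosing a good scale.

## 5. A Lower Bound on the Number of Landmarks

The term $\rho(r)\ln r$ in (3) reflects a real obstruction. Inverting a square Gaussian core costs a logarithmic factor in the nuclear norm, with probability high enough to cover every choice of landmarks. Spreading the tail over all scales makes this cost unavoidable.

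**Theorem 7.** *There are absolute constants $c>0$, $\beta\ge1$ and $k_0$ with the following property. For $k\ge k_0$ and $2k\le s\le\exp(k^{1/3})$, some real symmetric $K$ with $\tau_k(K)>0$ satisfies*
$$\|R_S(K)\|_*\ge\big(1+c\min\{\chi,\chi^\beta\}\big)\,\tau_k(K)\qquad\text{for all }|S|\le s.$$

The proof is in Appendix A.5. Combining the two theorems answers our questions.

**Corollary 8.** *For $k\ge k_0$ and $s\ge C_0k$, we have $\Gamma(k,s)=\Theta(1+\ln k/\ln(s/k))$. Moreover, let $s(k,\varepsilon)$ be the least $s$ with $\Gamma(k,s)\le1+\varepsilon$. For each sufficiently small $\varepsilon>0$ and all sufficiently large $k$,*
$$k^{(c/\varepsilon)^{1/\beta}}\le s(k,\varepsilon)\le\big\lceil k^{1+(C/\varepsilon)^{1/\alpha}}\big\rceil.$$

*Proof.* If $\chi\le1$, the lower bound in the first claim follows from $\Gamma\ge1$, which is witnessed by large identity matrices. If $\chi>1$, then $s<k^2$, and Theorem 7 applies after enlarging $k_0$. Theorem 3 gives the upper bound. For the second claim, substitute the two values of $s$ into the theorems, rounding the smaller one down. ∎

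## 6. Extension from Symmetric Kernels to Arbitrary Matrices

Theorem 3 covers real skew-symmetric kernels, since multiplication by $i$ makes them Hermitian. It also covers rectangular matrices.

**Corollary 9.** *For every matrix $W$, $k\ge2$ and $s\ge C_0k$, there are sets $P,J$ with $|P|=|J|\le s$ and $W_{P,J}$ invertible such that*
$$\|W-W_{:,J}W_{P,J}^{-1}W_{P,:}\|_*\le\big(1+C\max\{\chi,\chi^\alpha\}\big)\,\tau_k(W).$$

*Proof.* Apply Theorem 3 with parameters $2k,2s$ to $K=\begin{bmatrix}0&W\\W^*&0\end{bmatrix}$, for which $\tau_{2k}(K)=2\tau_k(W)$. If $K_S$ is invertible, then $S$ consists of equally many rows $P$ and columns $J$ of $W$. In that case $\|R_S(K)\|_*$ is twice the left side. ∎

## 7. Conclusion

We have shown that the unmodified Nyström method achieves relative error $1+\varepsilon$ on every indefinite kernel, and that it needs $k^{(1/\varepsilon)^{\Theta(1)}}$ landmarks to do so in the worst case.

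Our exponents $\alpha$ and $\beta$ do not match, and our upper bound does not cover $s<C_0k$. The algorithm reads the whole kernel and is not intended to be practical. The lower bound concerns formula (1) and does not apply to regularized cores.

## A. Proofs

### A.1 Proof of Proposition 5

We begin with two lemmas.

**Lemma 10.** *If a square matrix $M$ has zero diagonal, then $\sum_J|\det M_J|\le\sqrt2\exp(4e\|M\|_F^2)$.*

*Proof.* We may assume $f=\|M\|_F>0$. Put $\pi_b=\|M_{:,b}\|^2/f^2$. A set containing an index with $\pi_b=0$ contributes nothing to the sum. Draw $a_1,\dots,a_j$ independently from $\pi$, and set $N_{pq}=M_{a_pa_q}/\sqrt{\pi_{a_p}\pi_{a_q}}$. Then
$$\mathbb E|\det N|=j!\sum_{|J|=j}|\det M_J|.$$

Let $x_p^2=\sum_{q>p}|N_{pq}|^2$ and $y_p^2=\sum_{q<p}|N_{pq}|^2$. Since $N_{pp}=0$, Hadamard's inequality gives
$$|\det N|\le\prod_p(x_p+y_p)=\sum_{E\subseteq[j]}x^E\,y^{[j]\setminus E}.$$

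For $p\ne q$, the expectation of $|N_{pq}|^2$ over $a_p$ alone is at most $f^2$. The variable $x_p$ depends only on $a_p,\dots,a_j$. Integrating $a_1,a_2,\dots$ in this order therefore gives $\mathbb E(x^E)^2\le(jf^2)^{|E|}$. The reverse order gives the corresponding bound for $y$. By Cauchy–Schwarz, $\mathbb E|\det N|\le(2f)^jj^{j/2}$.

Using $j^j\le e^jj!$ and Cauchy–Schwarz once more,
$$\sum_J|\det M_J|\le\sum_j\frac{(2\sqrt e f)^j}{\sqrt{j!}}\le\Big(\sum_j2^{-j}\Big)^{1/2}\Big(\sum_j\frac{(8ef^2)^j}{j!}\Big)^{1/2}.\qquad∎$$

**Lemma 11.** *Let $U$ be subharmonic on $\mathbb C$. Suppose $U\le h$ on $|\zeta|\le4$ and $U(i)\ge-h$. Then $\int_{-1}^1|U(x+iu)-U(x)|\,dx\le Chu$ for $u\in(0,1]$.*

*Proof.* The function $V=h-U$ is nonnegative and superharmonic on $|\zeta|<4$, and $V(i)\le2h$. The Green function of this disk is
$$G(\zeta,w)=\ln|16-\zeta\bar w|-\ln(4|\zeta-w|).$$
Let $\mu$ be the Riesz measure of $V$ restricted to $|w|\le3$. By the Riesz decomposition, $V=\int G(\cdot,w)\,d\mu(w)+V_0$, where $V_0$ is nonnegative and harmonic on $|\zeta|<3$.

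Since $G(i,w)\ge c$ for $|w|\le3$, the mass of $\mu$ is at most $Ch$. Since $V_0(i)\le2h$, Harnack's inequality gives $|\nabla V_0|\le Ch$ on $|\zeta|\le2$. The first term of $G$ has bounded gradient there. For the second term,
$$\int_{\mathbb R}\Big|\ln\frac{|x+iu-w|}{|x-w|}\Big|\,dx=\pi\big||u-\operatorname{Im}w|-|\operatorname{Im}w|\big|\le\pi u.$$
Adding the three contributions proves the lemma. ∎

We now prove the proposition in six steps.

**Step 1: a multi-affine polynomial.** Since $B=A(I+A^2)^{-1}-i|B|^2$, we have $B_{aa}=\nu_a-iq_a$ with $q_a=(|B|^2)_{aa}$. Moreover,
$$|B_{aa}|^2\le q_a\le\ell_a\le1. \tag{4}$$
For a noisy item, $\nu_a^2\le\ell_a<|\nu_a|/20$. Hence $|\nu_a|<1/20$ and $\ell_a<1/400$.

Let $A'=A-D$. For $z,m\in\mathbb C^n$ and $\omega\in\mathbb R_{\ge0}^n$, define
$$g(z)=\frac{\det(I+\operatorname{diag}(z)A')}{\det(I+iA)},\qquad\Psi(m,\omega)=\sum_{T\subseteq[n]}\omega^T|\partial_Tg(m)|^2,$$
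where $\partial_T=\prod_{a\in T}\partial/\partial z_a$.

Write $M^\circ$ for the matrix $M$ with its diagonal set to zero. From $(I+iA)^{-1}=I-iB$ we obtain
$$g(z)=\det\big(\operatorname{diag}(\xi)+\operatorname{diag}(\eta)B^\circ\big), \tag{5}$$
where
$$\xi_a=1-iB_{aa}+z_a\lambda_a,\qquad\eta_a=z_a(1+i\delta_a)-i,\qquad\lambda_a=B_{aa}-\delta_a+i\delta_aB_{aa}.$$
By (4), $|\lambda_a|\le2\ell_a$ for noisy items and $|\lambda_a|\le21\ell_a$ for quiet items. Also $1-\ell_a\le|1-iB_{aa}|\le1$, because this number has real part $1-q_a$ and is an entry of the contraction $(I+iA)^{-1}$.

**Step 2: expressing the residual through $\Psi$.** For arbitrary positive weights $v$, put
$$m_a=\frac{v_a\delta_a}{1+v_a\delta_a^2},\qquad\omega_a=\frac{v_a}{(1+v_a\delta_a^2)^2}. \tag{6}$$
Expanding the squares shows that, for all $f_0,f_1\in\mathbb C$,
$$|f_0|^2+v_a|\delta_af_0+f_1|^2=(1+v_a\delta_a^2)\big(|f_0+m_af_1|^2+\omega_a|f_1|^2\big).$$
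Applying this in each coordinate of $z\mapsto g(z+iu\mathbf 1)$ gives
$$\sum_Sv^S\Big|\Big(\prod_{a\in S}(\delta_a+\partial_a)\,g\Big)(iu\mathbf 1)\Big|^2=\Psi(m+iu\mathbf 1,\omega)\prod_a(1+v_a\delta_a^2). \tag{7}$$

Fix $S$. Let $\Pi$ be the coordinate projection onto $S$, let $\Theta=I-\Pi+\Pi D$, and let $M=\Theta+\Pi A'$. Row $a$ of $M$ is $A_{a,:}$ for $a\in S$ and $e_a^\top$ otherwise, so $\det M=\det A_S$. By linearity of the determinant in each row, the expression inside the absolute value in (7) is
$$\det(M+iu\Theta A')/\det(I+iA).$$

Suppose $A_S$ is invertible. Then $M^{-1}\Pi$ is $A_S^{-1}$ padded with zeros, and $M^{-1}\Theta=I-M^{-1}\Pi A'$. Therefore
$$\det(M+iu\Theta A')=\det A_S\cdot\det(I+iuR'),\qquad R'=A'-A'_{:,S}A_S^{-1}A'_{S,:}.$$
The matrix $R'$ is Hermitian, and its principal submatrix on $[n]\setminus S$ is $[R_S(A)-D]_{[n]\setminus S}$. Hence $|\det(I+iuR')|^2\ge\prod_j(1+u^2t_j^2)$.

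Taking $u=0$ in (7) gives
$$Z(v):=\frac{\sum_Sv^S\det(A_S)^2}{|\det(I+iA)|^2}=\Psi(m,\omega)\prod_a(1+v_a\delta_a^2). \tag{8}$$
Now divide (7) by (8) and drop the terms with singular $A_S$. For $S$ drawn with probability proportional to $v^S\det(A_S)^2$, we get
$$\mathbb E_S\prod_j(1+u^2t_j^2)\le\frac{\Psi(m+iu\mathbf 1,\omega)}{\Psi(m,\omega)}. \tag{9}$$

**Step 3: an upper bound by symmetrization.** We claim that
$$\Psi(m,\omega)\le e^{Cd}\qquad\text{whenever }|m_a|\le5\text{ and }\omega_a\le60/\ell_a\text{ for all }a. \tag{10}$$

The derivative $\partial_Tg(m)$ is the determinant (5) at $z=m$, with $(\xi_a,\eta_a)$ replaced by $(\lambda_a,1+i\delta_a)$ for $a\in T$. With $b=105$, the resulting coefficients satisfy
$$|\eta_a|\le b\ \text{ for all }a,\qquad|\xi_a|\le b\ell_a\ \text{ for }a\in T,\qquad|\xi_a|\le1+b\ell_a\ \text{ for }a\notin T.$$

Keep these coefficients and replace $B$ by the normal matrix $B_\theta=B|B|^{(2\theta-1)/3}$, defined to be zero on $\ker B$. Call the resulting determinant $g_T(\theta)$, so that
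$$g_T(\theta)=\sum_J\xi^{[n]\setminus J}\,\eta^J\det\big((B_\theta^\circ)_J\big).$$
This function is entire and bounded on the strip $0\le\operatorname{Re}\theta\le1$, and $g_T(1/2)=\partial_Tg(m)$.

On the line $\operatorname{Re}\theta=1$ we have $|B_\theta|=|B|^{4/3}$. Lemma 1 gives $|\det(B_\theta)_J|\le\ell^J$ for all $J$. Expanding in the subtracted diagonal then gives $|\det(B_\theta^\circ)_J|\le2^{|J|}\ell^J$. Thus
$$|g_T(\theta)|\le\prod_a(|\xi_a|+2\ell_a|\eta_a|)\le e^{3bd}\prod_{a\in T}(3b\ell_a). \tag{11}$$

On the line $\operatorname{Re}\theta=0$ we have $\|B_\theta^\circ\|_F^2\le\operatorname{tr}|B|^{4/3}\le d$. Put $\Lambda=180b$ and $b'=(1+\Lambda)b$. Summing over $T$ and applying Lemma 10 to $b'B_\theta^\circ$ gives
$$\sum_T\Lambda^{|T|}|g_T(\theta)|\le\prod_a(1+b'\ell_a)\sum_J\big|\det(b'B_\theta^\circ)_J\big|\le e^{Cd}. \tag{12}$$

Define
$$F_T(\theta)=\Lambda^{(1-\theta)|T|}\,g_T(\theta)\prod_{a\in T}(3b\ell_a)^{-\theta}.$$
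For a unit vector $(y_T)$ in $\ell_2$, consider the function $\sum_{T:\,y_T\ne0}y_T|y_T|^{2\theta-1}F_T(\theta)$. By (11) and (12), its modulus is at most $e^{Cd}$ on both boundary lines. The three-lines theorem gives the same bound at $\theta=1/2$. Maximizing over $y$, we obtain
$$\sum_T|\partial_Tg(m)|^2\prod_{a\in T}\frac{60}{\ell_a}=\sum_T|F_T(1/2)|^2\le e^{Cd},$$
which proves (10).

**Step 4: a subharmonic function.** For $\zeta\in\mathbb C$, define
$$m_a(\zeta)=\zeta+\tfrac1{10}\operatorname{sgn}\nu_a,\qquad\omega_a(\zeta)=\big|m_a(\zeta)\big(\nu_a^{-1}-m_a(\zeta)\big)\big|\qquad(a\text{ noisy}),$$
$$m_a(\zeta)=0,\qquad\omega_a(\zeta)=e^{\operatorname{Im}\zeta}/\ell_a\qquad(a\text{ quiet}).$$
For real $\zeta=x\in[-\frac1{20},\frac1{20}]$, these are the values (6) for the weights of Definition 2.

Let $U(\zeta)=\ln\Psi(m(\zeta),\omega(\zeta))$. Each term of $\Psi$ has a subharmonic logarithm or vanishes identically. Sums preserve this property, so $U$ is subharmonic on $\mathbb C$. By (10), $U\le Cd$ on $|\zeta|\le4$.

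To bound $U(i)$ from below, evaluate (5) at the point $z$ with $z_a=m_a(i)$ for noisy items and $z_a=i$ for quiet items. Quiet items then have $\xi_a=1$ and $\eta_a=0$. Noisy items have $|\xi_a|\ge1-4\ell_a\ge0.99$ and $|\eta_a|\le0.16$.

Since $\|B^\circ\|\le2$, the matrix $N=\operatorname{diag}(\eta_a/\xi_a)B^\circ$ has norm at most $1/2$. It has trace zero, and $\|N\|_F^2\le\|B\|_F^2\le d$. Applying $|\ln(1+w)-w|\le|w|^2$ to its eigenvalues gives $|\det(I+N)|\ge e^{-d}$. Hence $|g(z)|\ge e^{-Cd}$.

On the other hand, $g(z)=\sum_Ti^{|T|}\partial_Tg(m(i))$, where $T$ ranges over sets of quiet items. By Cauchy–Schwarz, $|g(z)|^2\le e^{U(i)}\prod_a(1+\ell_a)$. Therefore $U(i)\ge-Cd$.

**Step 5: averaging over the shift.** For real $x$ and $u>0$, we claim that
$$\Psi\big(m(x)+iu\mathbf 1,\omega(x)\big)\le e^{ud}\,\Psi\big(m(x+iu),\omega(x+iu)\big). \tag{13}$$

We change one coordinate at a time. At a noisy coordinate, $m_a(x)+iu=m_a(x+iu)$ and $\omega_a(x)\le\omega_a(x+iu)$, so $\Psi$ can only increase. At a quiet coordinate, pair the terms $T$ and $T\cup\{a\}$ and use
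$$|f_0+iuf_1|^2+\frac{|f_1|^2}{\ell_a}\le(1+u\ell_a)\Big(|f_0|^2+\frac{1+u}{\ell_a}|f_1|^2\Big).$$
This inequality follows from $2|f_0f_1|\le\ell_a|f_0|^2+|f_1|^2/\ell_a$. Since $1+u\le e^u$, we obtain (13).

By (9), (13) and Jensen's inequality,
$$\mathbb E_S\sum_j\ln(1+u^2t_j^2)\le ud+U(x+iu)-U(x).$$
Averaging over $x$ and applying Lemma 11 with $h=Cd$ proves (2).

**Step 6: the size of the sample.** For fixed $x$, we have $\mathbb E\,2^{|S|}=Z(2v)/Z(v)$. All items satisfy
$$v_a|\delta_a|\le\tfrac12,\qquad v_a\le1/\ell_a,\qquad1/v_a\le\ell_a+20|\nu_a|.$$
The first two bounds let us apply (10) to the parameters (6) of $2v$. Then (8) gives $Z(2v)\le\exp(Cd+\sum_a|\nu_a|)$.

Applying Cauchy–Schwarz to $\det(I+iA)=\sum_Si^{|S|}\det A_S$ gives $Z(v)\ge\prod_a(1+1/v_a)^{-1}$. Jensen's inequality now yields $\mathbb E|S|\le C(d+\sum_a|\nu_a|)$. ∎

### A.2 Proof of Proposition 6

Here $A=rK$. Apply Proposition 5 with
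$$d=r\rho(r)=k+\sum_{j>k}\min\{1,r\sigma_j\}^{4/3}.$$
We have $\max\{2,\sum_a\ell_a\}\le d\le2r$ and $\sum_a|\nu_a|\le\operatorname{tr}|B|\le2r$.

Let $F(u)=\sum_j\ln(1+u^2t_j^2)$ and $u_0=c/d$, with $c$ sufficiently small. By Markov's inequality, with probability at least $3/4$ the following four bounds hold together:
$$|S|\le C_1r,\qquad F(u_0)\le\ln2,\qquad F(1)\le Cd,\qquad\int_{u_0/2}^1\frac{F(u)}{u^2}\,du\le Cd\ln d.$$

The second bound gives $t_1\le1/u_0$. Each $t_j\ge1$ therefore contributes at least $t_j\ln(5/4)$ to the integral, from the interval $[1/(2t_j),1/t_j]$. Hence $\sum_{t_j\ge1}t_j\le Cd\ln d$. The third bound gives $\sum_{t_j<1}t_j^2\le Cd$, and (4) gives $\|D\|_F^2\le d$. It follows that, for every $p$,
$$\sum_{j\le p}\sigma_j(R_S(A))\le C\big(d\ln d+\sqrt{pd}\big).$$

Let $h\le2r$ be the number of indices $j$ with $j\le k$ or $r\sigma_j>1$, and take $p=h+|S|\le Cr$. The matrix $A-R_S(A)$ has rank at most $|S|$, so $\sigma_{j+|S|}(R_S(A))\le\sigma_j(A)$. The singular values of $R_S(A)$ beyond the first $p$ therefore sum to at most $r\sum_{j>h}\sigma_j$. Dividing by $r$ gives (3). ∎

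### A.3 Proof of Theorem 3

Normalize $\tau_k(K)=1$. Put $C_0=(2C_1)^2$, $y_0=\ln k$ and $Y=\ln(s/(2C_1))$. Since $s\ge C_0k$, we have $Y-y_0\ge y_0/(2\chi)$.

Let $\Phi(t)=\frac14\int_0^t\varphi(w)\,dw/w$. Then $0\le\Phi\le1$, and $\Phi(t)=\frac34\varphi(t)$ for $t\le1$. For $r=e^y\ge k$, define
$$H(y)=-\frac k{4r}+\sum_{j>k}\sigma_j\Phi(r\sigma_j).$$
This function satisfies
$$H'(y)=\frac{\rho(r)}4,\qquad-\frac k{4r}\le H(y)\le1,\qquad\sum_{j>k:\ r\sigma_j\le1}\sigma_j\le1-H(y)+\rho(r).$$

Rounding $r$ up to an integer does not increase the first term of (3), and at most doubles $r$ and $\rho(r)$. Also $\sqrt\rho\le y\rho+1/y$. For each $y\in[y_0,Y]$, Proposition 6 at scale $\lceil e^y\rceil$ thus gives, with probability at least $3/4$, at most $s$ landmarks with error at most
$$E(y)=1-H(y)+C_2\big(yH'(y)+1/y\big),$$
where $C_2\ge1$ is absolute. Write $1+\varepsilon=\min_{[y_0,Y]}E$. It remains to bound $\varepsilon$.

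By the mean value theorem, some $y\in[y_0,Y]$ has $H'(y)\le\frac{5}{4(Y-y_0)}$. Since $Y/(Y-y_0)\le1+2\chi$, this gives $\varepsilon\le C(1+\chi)$. The theorem follows when $\chi\ge1/6$.

Now suppose $\chi<1/6$. Put $t=\sqrt{Y/y_0}$, so that $t\ge\max\{2,(2\chi)^{-1/2}\}$, and let $y_1=ty_0=Y/t$. Then
$$H(y_1)\ge-\tfrac14e^{-y_1/2}\ge-1/y_1.$$

Let $G(y)=H(y)+\varepsilon-C_2/y_1$. On $[y_1,Y]$, the inequality $E(y)\ge1+\varepsilon$ implies $G(y)\le C_2yG'(y)$. Hence $y^{-1/C_2}G(y)$ is nondecreasing there, and
$$\varepsilon-\frac{C_2+1}{y_1}\le G(y_1)\le t^{-1/C_2}G(Y)\le Ct^{-1/C_2}.$$
The last step uses $G(Y)\le1+\varepsilon\le C$. Since $y_1\ge t\ln2$, we conclude that $\varepsilon\le C\chi^\alpha$ with $\alpha=1/(2C_2)$. ∎

### A.4 Proof of Proposition 4

We use Theorem 1.6 of Chen & Liu (2026). Let $\mu_1,\mu_2$ be nonnegative functions on the subsets of a finite set, given by evaluation oracles, whose generating polynomials are log-concave on the positive orthant. Suppose we know a set in the support of each, and a bound $\mathcal R$ on the ratio of the largest to the smallest nonzero value of each. Then any coefficient of the product of the two polynomials has a randomized approximation scheme. Its cost is polynomial in the size of the ground set, $\log\mathcal R$ and the inverse relative error.

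We may assume $s<n$, since otherwise Gaussian elimination finds a set with zero residual. Take the two polynomials
$$\det\Big(\sum_ay_ae_ae_a^\top+\sum_az_av_aA_{:,a}A_{:,a}^*\Big)\qquad\text{and}\qquad\prod_a(y_a+z_a).$$
Both are multi-affine and log-concave, with nonnegative coefficients that are easy to evaluate. By Cauchy–Binet, the coefficient of $\prod_ay_az_a$ in their product is $\sum_Sv^S\det(A_S)^2$.

Setting $y_a=0$ or $z_a=0$ in the first polynomial restricts this sum to $a\in S$ or $a\notin S$, respectively. Gaussian elimination finds a nonzero coefficient of the restricted polynomial, or shows that there is none.

It remains to bound $\mathcal R$. The nonzero minors of $K$ have modulus between $1$ and $2^{\mathrm{poly}(n,L)}$. The product of the nonzero eigenvalues of $K$ is a nonzero integer, so $|\ln\tau_k(K)|\le\mathrm{poly}(n,L)$. Finally,
$$1\le v_a\le1/\ell_a\le(1+\|A\|^2)/(A^2)_{aa}.$$
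Thus $\log\mathcal R\le\mathrm{poly}(n,L)$.

We now decide the items one at a time. Each decision uses estimates with relative error $c/n$ and, after taking medians, failure probability $c/n$. This implements line 5 within total variation distance $1/4$, and Theorem 3 gives the claim. ∎

### A.5 Proof of Theorem 7

We use the following estimate of Szarek (1991). If $G$ is an $l\times l$ standard Gaussian matrix and $1\le j\le l/2$, then its $j$-th smallest singular value is at most $Cj/\sqrt l$ with probability at least $1-Ce^{-cj^2}$.

**Lemma 12.** *Let $G,H$ be independent $l\times l$ standard Gaussian matrices, with $l$ sufficiently large. For an absolute $c_0>0$, we have $\|G^{-1}H\|_*\ge c_0l\ln l$ with probability at least $1-e^{-cl^{3/2}}$.*

*Proof.* Let $\Delta$ be diagonal, with $\Delta_{jj}=\sqrt l/(Cj)$ for $l^{3/4}\le j\le l/2$ and zeros elsewhere. By Szarek's estimate, $\sigma_j(G^{-1})\ge\Delta_{jj}$ for all $j$, except with probability $e^{-cl^{3/2}}$. Condition on such a $G$. By rotation invariance, it suffices to bound $\|\Delta H\|_*$ from below.

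The polar decomposition of $H$ and rotation invariance give
$$\mathbb E\|\Delta H\|_*\ge\mathbb E\operatorname{tr}\big(\Delta(HH^\top)^{1/2}\big)=\frac{\operatorname{tr}\Delta}{l}\,\mathbb E\|H\|_*\ge cl\ln l.$$
Here we used $\operatorname{tr}\Delta\ge c\sqrt l\ln l$ and $\mathbb E\|H\|_*\ge\mathbb E\big[\|H\|_F^2/\|H\|\big]\ge cl^{3/2}$.

The map $H\mapsto\|\Delta H\|_*$ is Lipschitz in the Frobenius norm, with constant $\|\Delta\|_F\le Cl^{1/8}$. Gaussian concentration completes the proof. ∎

**Construction.** Let $\kappa=\lfloor k/2\rfloor$ and $\beta=\max\{1,4/c_0\}$. Let $X$ be an $s^3\times s$ standard Gaussian matrix. For $J\subseteq[s]$ with $|J|\le s/2$, let $J'$ be the set of the $|J|$ smallest indices outside $J$. For large $k$, the following hold together with positive probability.

1. Every square submatrix of $X$ is invertible.
2. $\sigma_s(X)/\sigma_1(X)\ge1-4/s$.
3. $\|X_{P,J}^{-1}X_{P,J'}\|_*\ge c_0l\ln l$ whenever $|P|=|J|=l\in[\kappa,s/2]$.

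The first holds almost surely. The second holds because the singular values of $X$ lie in $s^{3/2}\pm2\sqrt s$ with probability at least $1-2e^{-s/2}$. By Lemma 12, the third fails with probability at most $\sum_{l\ge\kappa}s^{4l}e^{-cl^{3/2}}$, which tends to zero since $\ln s\le k^{1/3}$.

Fix such an $X$. Put $\gamma_j=(\ln j)^{\beta-1}/j$ for $\kappa<j\le s$. For large $k$, the function $(\ln t)^{\beta-1}/t$ decreases on $[\kappa,\infty)$. Comparison with its integral gives
$$\sum_{\kappa<j\le p}\gamma_j\le\frac{(\ln p)^\beta-(\ln\kappa)^\beta}{\beta}\qquad(\kappa\le p\le s). \tag{14}$$
Define
$$T=\sum_{\kappa<j\le s}\gamma_j,\qquad\psi=\frac1{(\ln s/\ln\kappa)^\beta-1}.$$
Then (14) gives $\psi T\le(\ln\kappa)^\beta/\beta$. Set $\gamma_j=(1+\psi)T$ for $j\le\kappa$, and let $W=X\operatorname{diag}(\gamma)$. Keeping only the first $\kappa$ columns shows that $\tau_\kappa(W)\le\sigma_1(X)T$.

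**Every cross approximation of $W$ is inaccurate.** Let $|P|=|J|=l\le s/2$. Then
$$W-W_{:,J}W_{P,J}^{-1}W_{P,:}=XN,$$
where $N$ is the following $s\times s$ matrix. Its columns in $J$ vanish. For $j\notin J$, column $j$ has the entry $\gamma_j$ in row $j$, the vector $-\gamma_jX_{P,J}^{-1}X_{P,j}$ in the rows $J$, and zeros elsewhere.

We claim that $\|N\|_*\ge(1+\psi)T$. If $J$ omits an index $j\le\kappa$, the entry $N_{jj}$ already proves this. Otherwise $l\ge\kappa$ and $J'\subseteq(\kappa,2l]$. The block $N_{J,J'}$ and the diagonal block outside $J\cup J'$ have disjoint rows and disjoint columns. Hence
$$\|N\|_*\ge\gamma_{2l}\,c_0l\ln l+\sum_{j>2l}\gamma_j\ge\frac{c_0}4(\ln2l)^\beta+T-\frac{(\ln2l)^\beta-(\ln\kappa)^\beta}\beta.$$
Since $c_0/4\ge1/\beta$, the right side is at least $T+(\ln\kappa)^\beta/\beta\ge(1+\psi)T$, as claimed.

We have $\psi\ge(\ln s)^{-\beta}$. For large $k$ it follows that
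$$\|XN\|_*\ge(1-4/s)(1+\psi)\,\tau_\kappa(W)>(1+\psi/2)\,\tau_\kappa(W). \tag{15}$$

**Passing to a symmetric kernel.** Let $K_0=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}$ and $K_\eta=K_0+\eta I$. Then $0<\tau_k(K_0)\le2\tau_\kappa(W)$. A set $S$ with $|S|\le s$ consists of rows $P$ and columns $J$ of $W$. We consider two cases as $\eta\downarrow0$.

If $|P|=|J|$, then $(K_0)_S$ is invertible. Hence $\|R_S(K_\eta)\|_*\to2\|XN\|_*$, which exceeds $(1+\psi/2)\tau_k(K_0)$ by (15).

If $|P|\ne|J|$, then $(K_0)_S$ is singular. Let $\Pi$ be the orthogonal projection onto its kernel. The columns of $(K_0)_{:,S}$ are independent by property 1, so $V=(K_0)_{S^c,S}\,\Pi\ne0$. Since $(K_\eta)_S^{-1}=\Pi/\eta+O(1)$, the residual on $S^c$ is $-VV^\top/\eta+O(1)$. Its nuclear norm tends to infinity.

There are finitely many sets $S$, and $\tau_k$ is continuous. For sufficiently small $\eta$, every set with $|S|\le s$ therefore has $\|R_S(K_\eta)\|_*\ge(1+\psi/2)\tau_k(K_\eta)$. Finally, $\ln s/\ln\kappa\le1+6/\chi$ for large $k$, so $\psi\ge c\min\{\chi,\chi^\beta\}$. ∎
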